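\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Reg}{Reg}
\newcommand{\Real}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\be}{\bb e}
\newcommand{\bw}{\bb w}
\newcommand{\beps}{\boldsymbol\epsilon}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bleta}{\boldsymbol\eta}
\newcommand{\blambda}{\boldsymbol\lambda}
\newcommand{\bPhi}{\boldsymbol\Phi}
\newcommand{\bGamma}{\boldsymbol\Gamma}
\newcommand{\norm}[1]{\|#1\|}
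\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fA}{\mathsf A}
\newcommand{\fB}{\mathsf B}
\newcommand{\fC}{\mathsf C}
\newcommand{\fO}{\mathsf O}
\newcommand{\fP}{\mathsf P}

\begin{document}

\title{A Short Convergence Proof and a Step-Size Correction\\ for Partially Adaptive Robust Fluid Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the convergence theorem of Ben-Gigi, Shindin and Shtern for a saddle-point Frank--Wolfe (SP--FW) method, which computes partially adaptive robust controllers of fluid networks. The theorem bounds the saddle gap after $L$ iterations by $57(D_\W G_\W+D_\U G_\U)L^{-1/4}$, and rests on a regret bound of Hazan and Kale.

We give a self-contained proof whose core is one quadratic identity. It applies each Frank--Wolfe step to the comparator as well as to the iterate, and so avoids the auxiliary minimizers of earlier analyses. It also lowers the constant from $57$ to $6$.

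One correction to the statement is needed. The printed step size $\ell^{-1/4}$ comes from an arithmetic slip in the paper of Hazan and Kale, and we use the intended value $\ell^{-1/2}$. With the printed step size the theorem is false: we construct fluid networks that violate it, and we prove a rate of $L^{-1/8}$ in its place.
\end{abstract}

\section{Introduction}

A fluid model describes a processing network by continuous buffer levels and flows. Its optimal control is a separated continuous linear program (SCLP), for which a simplex method is available \cite{Weiss}. Bertsimas et al.~\cite{BNP} and Ship et al.~\cite{Ship} protect such models against uncertain rates using the budgeted sets of \cite{BS}, with controls that are fixed in advance.

Ben-Gigi, Shindin and Shtern \cite{BSS} let the control depend affinely, in the manner of \cite{BenTal}, on finitely many observations. They reformulate the robust constraints, and solve the resulting min-max problem by running the online Frank--Wolfe method for both players. Their main guarantee \cite[Theorem~11]{BSS} states that the averaged iterates have a gap of order $L^{-1/4}$. Its proof refers to the regret bound of Hazan and Kale \cite[Theorem~4.4]{HK} and asserts that the argument extends to $L^2$.

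The analyses of online Frank--Wolfe that we know compare the iterates with the \emph{regularized leaders}, the exact minimizers of the regularized cumulative losses. Hazan and Kale bound the suboptimality of the iterates by induction, bound the movement of the leaders, pass to distances by strong convexity, and apply the be-the-leader lemma; see also \cite[Section~7.5]{Hazan}. The simplest earlier proof known to us, and the closest to ours, is that of Weibel et al.~\cite{WGKT}, extended in \cite{WGKT2}. It evaluates a single potential at the leader. The one-step inequality for this potential is a sum-of-squares certificate found by semidefinite programming, and time-varying parameters are handled by a further adaptation.

\medskip
{\bf Our Contribution.} We keep the form of the potential of \cite{WGKT} and remove the leaders. We bound the potential at \emph{every} comparator, and apply the induction hypothesis at the comparator moved by one Frank--Wolfe step. The proof then needs only the optimality of the oracle's answer, one identity, and the Cauchy--Schwarz inequality. It covers time-varying parameters directly, and it needs no closedness or compactness of the feasible set.

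We also correct the statement. The proof of \cite[Theorem~4.4]{HK} sets the step-size exponent to $a=d-b$ with $d=3/4$ and $b=1/4$, but prints $a=1/4$. The right value $1/2$ is the one used in \cite{Hazan,WGKT}, whereas \cite[Algorithm~1]{BSS} adopts the printed one. With this exponent corrected and nothing else changed, we prove all conclusions of \cite[Theorem~11]{BSS}. We do not prove the theorem with the printed exponent, because we show that it is false.

\medskip
{\bf Paper structure.} Section~\ref{sec:model} recalls the model, and Section~\ref{sec:constraints} gives a short derivation of its robust counterpart. Section~\ref{sec:algorithm} contains the whole convergence proof and depends only on Section~\ref{sec:model}. Section~\ref{sec:printed} treats the printed step size and is not needed for that proof.

\medskip
{\bf Notation.} We write $[n]=\{1,\dots,n\}$, $\be_k$ for a standard basis vector, $\be$ for the all-ones vector, and $\circ$ for the entrywise product. Inequalities, $|\cdot|$ and $\sgn$ act entrywise, with $\sgn(0)=0$. Inner products and norms of functions are those of $L^2$.

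\section{Fluid Networks with Partially Adaptive Controllers}\label{sec:model}

We use the model of \cite{BSS}, with $K$ buffers and a horizon $[0,T]$. Each flow $j$ belongs to one server. At full effort it drains one buffer at rate $\mu_j$ and routes fixed fractions of this fluid to other buffers. Let $G_{k,j}$ be the resulting net outflow from buffer $k$. The initial levels are $\boldsymbol\alpha$, and the arrival rates are $\hat\blambda+\tilde\blambda\circ\beps(t)\ge0$. Given observation times $0=T_0<\dots<T_p=T$, the measurable function $\beps$ ranges over
\[
\U=\Bigl\{\beps:\ \norm{\beps(t)}_\infty\le1,\ \ \norm{\beps(t)}_1\le\Gamma(t)\ \ \forall t,\quad \int_{T_{i-1}}^{T_i}|\beps(s)|\,ds\le\tilde\bGamma_i\ \ \forall i\in[p]\Bigr\},
\]
where $\Gamma:[0,T]\to[0,K]$ is piecewise constant. This is the set $\U_3$ of \cite{BSS}, and their sets $\U_1$ and $\U_2$ are special cases.

A controller $\bw=(\bleta^0,\bPhi^1,\dots,\bPhi^{p-1})$, with $\bPhi^i=0$ on $[0,T_i]$, applies the efforts
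\[
\bleta(t)=\bleta^0(t)+\sum_{i=1}^{p-1}\bPhi^i(t)\bxi^i,\qquad \bxi^i=\int_{T_{i-1}}^{T_i}\beps(s)\,ds.
\]
Column $k$ of $\bPhi^i$ is omitted if $\xi^i_k$ vanishes on $\U$. The controller belongs to the feasible set $\W$ if, for all $t$ and all $\beps\in\U$, the efforts are nonnegative, sum to at most one on each server, and satisfy
\[
\int_0^t\bb G\bleta(s)\,ds\le\boldsymbol\alpha+\int_0^t\bigl(\hat\blambda+\tilde\blambda\circ\beps(s)\bigr)ds.
\]
Let the real vectors $\bb c$ and $\bb d$ be the holding and processing costs, and put $\bb h(t)=\bb d\circ\boldsymbol\mu-(T-t)\bb G^\top\bb c$. Up to a constant, the total cost is the biaffine function
\[
F(\bw,\beps)=\int_0^T\Bigl[\bb h(t)^\top\bleta(t)+(T-t)(\tilde\blambda\circ\bb c)^\top\beps(t)\Bigr]dt.
\]
We set $\bar J(\bw)=\sup_\U F(\bw,\cdot)$, $\bar J^*=\inf_\W\bar J$, and $\Gap(\bw,\beps)=\bar J(\bw)-\inf_\W F(\cdot,\beps)$.

Both $\W$ and $\U$ are convex and uniformly bounded. Indeed, feasible efforts lie in $[0,1]$, so taking $\beps=0$ bounds $\bleta^0$. Taking a nonnegative $\beps\in\U$ supported on coordinate $k$ and interval $i$, with $\xi_k^i>0$, then gives $|\Phi^i_{j,k}(t)|\le1/\xi^i_k$. By Cauchy--Schwarz,
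\begin{equation}\label{eq:C}
\norm{\nabla_\bw F}\le C(1+\norm\beps),\qquad \norm{\nabla_{\beps} F}\le C(1+\norm\bw)
\end{equation}
for some $C>0$; any $C\ge(1+\sqrt T)\norm{\bb h}+T^{3/2}\norm{\tilde\blambda\circ\bb c}_2$ will do. As in \cite{BSS}, let $B_\W,B_\U$ bound the norms on the two sets, let $D_\W,D_\U>0$ be their diameters, and put $G_\W=C(1+B_\U)$ and $G_\U=C(1+B_\W)$.

\section{Reformulating the Robust Constraints}\label{sec:constraints}

At a time $t\in(T_{l-1},T_l]$, each constraint defining $\W$ has the form
\begin{equation}\label{eq:constraint}
\sum_{i<l}(\bb b^i)^\top\bxi^i-\lambda\int_{T_{l-1}}^t\epsilon_k(s)\,ds\le z\qquad\forall\beps\in\U,
\end{equation}
with $\lambda\ge0$. The next result, which is \cite[Theorem~9]{BSS}, identifies $\W$ with the set used there. We prove it using finite linear programming duality only. Let $R_{i,n}=\{s\in(T_{i-1},T_i]:\lfloor\Gamma(s)\rfloor=n\}$, let $S_{i,n}$ be its measure, and let $\Gamma_{i,n}$ be the mean of $\Gamma$ on it. Indices with $S_{i,n}=0$ are omitted.

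\begin{theorem}
Constraint \eqref{eq:constraint} holds if and only if there are $\boldsymbol\gamma_i,\bb v_{i,n}\in\Real^K_+$ and $\mu_{i,n}\ge0$ such that $S_{i,n}(|\bb b^i|-\boldsymbol\gamma_i)\le\bb v_{i,n}+\mu_{i,n}\be$ for all $i<l$ and all $n$, and
\[
\sum_{i<l}\Bigl[\boldsymbol\gamma_i^\top\tilde\bGamma_i+\sum_n(\mu_{i,n}\Gamma_{i,n}+\be^\top\bb v_{i,n})\Bigr]
+\lambda\min\Bigl\{\int_{T_{l-1}}^t\min\{\Gamma(s),1\}\,ds,\ [\tilde\bGamma_l]_k\Bigr\}\le z.
\]
\end{theorem}

\begin{proof}
The set $\U$ is a product over the intervals, and interval $l$ contributes the term with $\lambda$. Fix $i<l$, drop this index, and let $P(g)=\{\bb y\in[0,1]^K:\be^\top\bb y\le g\}$. We claim that
\[
\max_{\beps\in\U}\bb b^\top\bxi=\max\Bigl\{\sum_nS_n|\bb b|^\top\bb y_n:\ \bb y_n\in P(\Gamma_n),\ \sum_nS_n\bb y_n\le\tilde\bGamma\Bigr\}.
\]
Averaging $|\beps|$ over each $R_n$ gives ``$\le$''. For the converse, let $\theta=\Gamma_n-n$. A vertex of $P(\Gamma_n)$ has at most $n$ entries equal to one, at most one further entry $\theta$, and zeros elsewhere. Hence every $\bb y_n\in P(\Gamma_n)$ equals $\bb y+\theta(\bb y'-\bb y)$ for some $\bb y\in P(n)$ and $\bb y'\in P(n+1)$. The function $\bb y+(\Gamma(s)-n)(\bb y'-\bb y)$ on $R_n$ takes values in $P(\Gamma(s))$ and has mean $\bb y_n$. Multiplying it by $\sgn(\bb b)$ proves the claim. Dualizing the linear program gives the theorem.
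\end{proof}

\section{Convergence of the Min-Max Algorithm}\label{sec:algorithm}

We make the oracle assumptions of \cite{BSS}. For every piecewise affine $\bb q$, an oracle returns a piecewise constant minimizer of $\ip{\bb q}{\cdot}$ over $\W$. For every bounded measurable $\bb q$, an oracle returns a maximizer of $\ip{\bb q}{\cdot}$ over $\U$.

The SP--FW algorithm starts from $\bb z^{(1)}=(\bw^{(1)},\beps^{(1)})\in\W\times\U$, with $\bw^{(1)}$ piecewise constant. Its regularization weights, defined recursively in \cite{BSS}, are
\[
\sigma_\W^{(\ell)}=\frac{2G_\W}{D_\W}\cdot\frac1\ell\sum_{r=1}^\ell r^{-1/4},\qquad
\sigma_\U^{(\ell)}=\frac{2G_\U}{D_\U}\cdot\frac1\ell\sum_{r=1}^\ell r^{-1/4}.
\]
Given step sizes $\gamma_\ell\in(0,1]$, iteration $\ell$ computes
\begin{align*}
\bb q_\W^{(\ell)}&=\frac1\ell\sum_{r=1}^\ell\nabla_\bw F(\bb z^{(r)})+\sigma_\W^{(\ell)}(\bw^{(\ell)}-\bw^{(1)}),
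&\tilde\bw^{(\ell)}&\in\argmin_{\W}\ip{\bb q_\W^{(\ell)}}{\cdot},\\
\bb q_\U^{(\ell)}&=\frac1\ell\sum_{r=1}^\ell\nabla_{\beps} F(\bb z^{(r)})-\sigma_\U^{(\ell)}(\beps^{(\ell)}-\beps^{(1)}),
&\tilde\beps^{(\ell)}&\in\argmax_{\U}\ip{\bb q_\U^{(\ell)}}{\cdot},
\end{align*}
and sets $\bb z^{(\ell+1)}=(1-\gamma_\ell)\bb z^{(\ell)}+\gamma_\ell(\tilde\bw^{(\ell)},\tilde\beps^{(\ell)})$. The output $(\bar\bw^{(L)},\bar\beps^{(L)})$ is the mean of $\bb z^{(1)},\dots,\bb z^{(L)}$.

We first bound the regret of one player.

\begin{lemma}\label{lem:regret}
Let $X$ be a convex set of diameter at most $D$ in a real inner product space, and let $x_1\in X$. Let $\norm{g_\ell}\le G$, $\gamma_\ell\in(0,1]$ and $0<\Lambda_1\le\Lambda_2\le\cdots$. Suppose that
\[
v_\ell\in\argmin_{v\in X}\ip{g_1+\dots+g_\ell+\Lambda_\ell(x_\ell-x_1)}{v},\qquad x_{\ell+1}=x_\ell+\gamma_\ell(v_\ell-x_\ell).
\]
Then, for all $L$ and all $u\in X$,
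\[
\Reg_L(u):=\sum_{\ell=1}^L\ip{g_\ell}{x_\ell-u}\le\frac34\Lambda_LD^2+\sum_{\ell=1}^Lc_\ell,
\qquad c_\ell:=\frac{G^2}{2\Lambda_\ell\gamma_\ell}+\gamma_\ell GD+\frac{\Lambda_\ell\gamma_\ell^2D^2}2.
\]
\end{lemma}

\begin{proof}
Translate so that $x_1=0$, and for $x,u\in X$ let
\[
E(x,u)=\tfrac12\norm u^2+\tfrac14\bigl(D^2-\norm{x-u}^2\bigr)\in\bigl[0,\tfrac34D^2\bigr].
\]
Move both points toward a point $v$, to $x'=x+\gamma(v-x)$ and $u'=u+\gamma(v-u)$. Expanding the squares gives
\begin{equation}\label{eq:identity}
E(x,u')+\ip x{u-u'}=E(x',u)-\frac\gamma2\norm{x-u}^2+\frac{\gamma^2}4\bigl(\norm{v-x}^2+\norm{v-u}^2\bigr).
\end{equation}
It suffices to show, by induction on $\ell$, that
\begin{equation}\label{eq:induction}
\Reg_\ell(u)\le\Lambda_\ell E(x_{\ell+1},u)+c_1+\dots+c_\ell\qquad\text{for all }u\in X.
\end{equation}
This is trivial for $\ell=0$, with $\Lambda_0=0$. For $\ell\ge1$, drop the index $\ell$ from $x,v,g,\gamma,\Lambda$, so that $x'=x_{\ell+1}$ and $u'\in X$. The optimality of $v$ gives $\ip{g_1+\dots+g_\ell+\Lambda x}{u'-u}\le0$, that is,
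\[
\Reg_\ell(u)\le\Reg_{\ell-1}(u')+\ip g{x-u'}+\Lambda\ip x{u-u'}.
\]
Apply the induction hypothesis at $u'$, increase $\Lambda_{\ell-1}$ to $\Lambda$, and use \eqref{eq:identity}. Since $\norm{x-u'}\le\norm{x-u}+\gamma D$, we obtain
\[
\Reg_\ell(u)-\Lambda E(x',u)-\sum_{r<\ell}c_r
\le G\norm{x-u}-\frac{\Lambda\gamma}2\norm{x-u}^2+\gamma GD+\frac{\Lambda\gamma^2D^2}2\le c_\ell.\qedhere
\]
\end{proof}

The convergence theorem follows by the standard addition of the two regrets \cite{FS}, as in \cite{BSS}.

\begin{theorem}\label{thm:main}
Let $\gamma_\ell=\ell^{-1/2}$. Then the SP--FW algorithm is well defined. For every $L\in\mathbb N$, the controller $\bar\bw^{(L)}\in\W$ is piecewise constant, $\bar\beps^{(L)}\in\U$, and
\[
\bar J(\bar\bw^{(L)})-\bar J^*\le\Gap(\bar\bw^{(L)},\bar\beps^{(L)})\le6\,(D_\W G_\W+D_\U G_\U)\,L^{-1/4}.
\]
\end{theorem}

\begin{proof}
The gradient $\nabla_\bw F$ is affine in time, and $\nabla_{\beps} F$ is bounded. So if the iterates up to $\ell$ are feasible and their controllers are piecewise constant, both queries are admissible. By convexity, the next iterate and the averages have the same two properties.

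Apply Lemma~\ref{lem:regret} on $\W$ with $g_\ell=\nabla_\bw F(\bb z^{(\ell)})$ and $\Lambda_\ell=\ell\sigma_\W^{(\ell)}$, and on $\U$ with $g_\ell=-\nabla_{\beps} F(\bb z^{(\ell)})$ and $\Lambda_\ell=\ell\sigma_\U^{(\ell)}$. Since $\ell^{3/4}\le\sum_{r\le\ell}r^{-1/4}\le\frac43\ell^{3/4}$, in both cases $c_\ell\le(\frac14+1+\frac43)GD\ell^{-1/4}$, and so
\[
\Reg_L\le\bigl(2+\tfrac{31}9\bigr)GDL^{3/4}\le6GDL^{3/4}.
\]
As $F$ is biaffine, the regrets against $\bw\in\W$ and $\beps\in\U$ add up to
\[
\sum_{\ell=1}^L\bigl[F(\bw^{(\ell)},\beps)-F(\bw,\beps^{(\ell)})\bigr]=L\bigl[F(\bar\bw^{(L)},\beps)-F(\bw,\bar\beps^{(L)})\bigr].
\]
Taking the supremum over $\bw$ and $\beps$ bounds the gap. Finally, $\inf_\W F(\cdot,\bar\beps^{(L)})\le\bar J^*$ gives the first inequality.
\end{proof}

\section{Behavior under the Printed Step Size}\label{sec:printed}

Throughout this section $\gamma_\ell=\ell^{-1/4}$, so the algorithm is exactly \cite[Algorithm~1]{BSS}. The first paragraph of the preceding proof does not depend on the step size. Only the rate is therefore in question.

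\subsection{A Slower Guarantee}

Moving the comparator by a shorter step shows that the printed algorithm still converges.

\begin{proposition}\label{prop:slow}
For every $L\in\mathbb N$, $\ \Gap(\bar\bw^{(L)},\bar\beps^{(L)})\le5\,(D_\W G_\W+D_\U G_\U)\,L^{-1/8}$.
\end{proposition}

\begin{proof}
Let $a=L^{-3/8}$ and $k=a/(1+a)\in[a/2,1/2]$. In the proof of Lemma~\ref{lem:regret}, take $u'=u+a\gamma(v-u)$ and $E(x,u)=\frac12\norm u^2+\frac k2(D^2-\norm{x-u}^2)$. Identity \eqref{eq:identity} becomes
\[
E(x,u')+\ip x{u-u'}=E(x',u)-k\gamma\norm{x-u}^2+\frac{k\gamma^2}2\bigl(\norm{v-x}^2+a\norm{v-u}^2\bigr).
\]
The lemma therefore holds with
\[
c_\ell=\frac{G^2}{2a\Lambda_\ell\gamma_\ell}+a\gamma_\ell GD+\frac{a\Lambda_\ell\gamma_\ell^2D^2}{2}\le GD\Bigl(\frac{\ell^{-1/2}}{4a}+\frac73a\ell^{1/4}\Bigr).
\]
Each regret is then at most $(2+\frac12+\frac73)GDL^{7/8}$, and we conclude as before.
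\end{proof}

\subsection{A Counterexample to the Printed Rate}

We now show that no absolute constant in place of $57$ makes the printed theorem true.

\begin{theorem}\label{thm:counter}
For arbitrarily large $L$ there are a fluid network, a piecewise constant starting point, and exact oracles such that $D_\W G_\W+D_\U G_\U$ is bounded by an absolute constant and
\[
\bar J(\bar\bw^{(L)})-\bar J^*\ge\tfrac13L^{-1/4+1/100}.
\]
\end{theorem}

The idea is that each oracle answer leaves a trace of size $\gamma_\ell$ in the iterate. Through the regularizer, this trace can select the next answer among nearly optimal ones, and we use these selections to excite an oscillation between the players. The construction uses negative processing costs and a chosen rule for breaking ties, both of which the hypotheses of \cite{BSS} allow. Chosen tie rules also drive the lower bounds for fictitious play in \cite{DP} and for online learning in \cite{Sinha,WGKT2}.

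\medskip
{\bf Parameters.} Let $n$ be a large even integer. All asymptotic notation refers to $n\to\infty$, uniformly in the other indices. Put
\begin{gather*}
L=n^{100},\qquad N=L^{1/4}=n^{25},\qquad \theta=1/\log n,\\
\rho=n^{-20},\qquad\beta=n^{-18},\qquad\kappa=n^{-11},\qquad\omega=(\beta\kappa)^{-1/2}=n^{29/2}.
\end{gather*}
Fix a smooth function $\chi$ that vanishes on $(-\infty,-\log2]$ and has $\chi(0)=1$. For real $\ell\in(0,L]$, with $\tau=\log(\ell/L)$, define
\[
Y(\ell)=\frac{L}{n^3\omega}\chi(\tau)\sin(\omega\tau),\qquad Z(\ell)=\beta\ell\,Y'(\ell),
\]
and let $Y(0)=Z(0)=0$. Both functions vanish for $\ell\le L/2$. Differentiation gives
\begin{equation}\label{eq:Z}
Z(L)=n^{-21}L,\qquad Z=O(n^{-21}L),\qquad Z'(\ell)=-\frac{Y(\ell)}{\kappa\ell}+O(n^{-21}),\qquad Y'',Z''=O(n^{-88}).
\end{equation}
Let $v_j=\rho\lfloor Z(j)/\rho\rfloor-\rho\lfloor Z(j-1)/\rho\rfloor$ for $j\in[L]$, and $v_j=0$ for $L<j\le2L$. Then
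\begin{equation}\label{eq:v}
\Bigl|v_\ell+\frac{Y(\ell)}{\kappa\ell}\Bigr|\le\rho+O(n^{-21}),\qquad v_\ell=O(n^{-13/2}),\qquad\ell\in[L].
\end{equation}

Next, label an orthonormal basis of $\be^\perp\subset\Real^7$ by $\mathbb Z_3\times\mathbb Z_2$, and let $\bb f_j$ be the vector labeled $(v_j/\rho\bmod3,\ j\bmod2)$. Define
\[
\bb m_1=0,\qquad\bb m_j=\frac{\gamma_j}{1-\gamma_j}\bb f_j\quad(2\le j\le L+1),\qquad
\bb u_j=\frac{\bb m_{j+1}-(1-\gamma_j)\bb m_j}{\gamma_j}\quad(j\in[L]),
\]
and $\bb u_j=0$ for $j>L$. These vectors have norm $O(1)$. Since $\bb f_{j+1}\perp\bb f_j$,
\begin{equation}\label{eq:label}
\bb f_\ell^\top\bb u_j=-1\ \text{ if $2\le j\le L$ and $\bb f_j=\bb f_\ell$},\qquad\bb f_\ell^\top\bb u_j\ge0\ \text{ otherwise}.
\end{equation}
Finally, put $R_j=\frac34-\frac12v_j-\frac\kappa4v_j^2$ and $\bb o_j=\frac17R_j\be+\theta\bb u_j$. For large $n$, the vector $\bb o_j$ is positive and its entries sum to $R_j<\min\{1,1-v_j\}$.

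\medskip
{\bf The network.} Take $K=10$, $p=2$, $T_1=1$, $T=2$, $\Gamma\equiv1$ and $\tilde\bGamma_i=\be$. Thus $\bxi:=\bxi^1$ ranges over the unit $\ell_1$-ball. Let $\boldsymbol\alpha=\frac52\be_1$, $\hat\blambda=\tilde\blambda=4\be_1+\be_2$ and $\bb c=4\beta(\be_2+\be_3)$. The flows are as follows, and fluid that is not routed leaves the network.
\begin{center}
\begin{tabular}{lccccc}
\hline
flow & server & drains buffer & rate $\mu$ & routed at full effort & reward $-d\mu$\\
\hline
$\fA$ & 1 & 1 & 1 & none & 2\\
$\fB$ & 2 & 1 & 3 & none & 2\\
$\fO_k$, $k\in[7]$ & 2 & $3+k$ & 1 & none & 2\\
$\fC$ & 3 & 2 & 2 & 2 to buffer 3 & $6+12\beta$\\
$\fP_j$, $j\in[2L]$ & 4 & 1 & $1-v_j$ & $\bb o_j$ to buffers $4,\dots,10$ & 0\\
\hline
\end{tabular}
\end{center}
Here $\bb G^\top\bb c=0$, so $-\bb h$ is the constant vector of rewards.

For $j\in[2L]$ we define a controller $\bw_j$. On $[0,1]$ it gives effort one to $\fA$ and $\fP_j$, and efforts $\bb o_j$ to $\fO$. On $(1,2]$ it uses
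\[
\eta_\fA=\frac{5+\xi_1-3\xi_2}8+\frac{v_j}3(1-2\xi_1+\xi_2),\qquad
\eta_\fB=\frac{1+\xi_1-\xi_2}2,\qquad\eta_\fC=\frac{1+\xi_2}2.
\]
All other efforts are zero. Feasibility need only be checked at the vertices $\bxi=\pm\be_k$, where these three efforts lie in $[0,1]$. The initial content of buffer 1 covers the first interval, and buffers $4,\dots,10$ stay empty. At time $1$, buffer 2 holds $1+\xi_2=2\eta_\fC$, and buffer 1 holds $\frac12+v_j+4(1+\xi_1)$. The latter equals $\eta_\fA+3\eta_\fB$ at $-\be_1$ and exceeds $4$ at the other vertices. Hence $\bw_j\in\W$.

The total effort of a feasible controller is at most $4$, so $\bleta^0(t)$ and each column of $\bPhi^1(t)$ have norm at most $4$. Also $\norm{\bb h}\le13$. We may therefore take $B_\W=14$, $B_\U=\sqrt2$ and $C=32$ in \eqref{eq:C}; any other valid values independent of $n$ work equally well. Moreover $D_\U=2\sqrt2$, and $1\le D_\W\le28$ because $0\in\W$. Thus $D_\W G_\W+D_\U G_\U=O(1)$, and both weights $\sigma^{(\ell)}$ are of exact order $\ell^{-1/4}$.

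\medskip
{\bf The run.} Start from $\bw^{(1)}=\frac1L\sum_{j>L}\bw_j$ and $\beps^{(1)}\equiv-\frac12(\be_1+\be_2)$, and \emph{prescribe} $\tilde\bw^{(\ell)}=\bw_\ell$ for $\ell\in[L]$. Lemma~\ref{lem:U} computes the response of the uncertainty player. Lemma~\ref{lem:W} then shows that the prescribed answers are exact minimizers.

Each $\bw^{(\ell)}$ is a convex combination of the $\bw_j$. By the definition of $\bb u_j$, the same combination of the $\bb u_j$ is $\bb m_\ell$. Let $a_\ell$ be the same combination of the $v_j$, and let $\bar a_\ell=\frac1\ell\sum_{r\le\ell}a_r$. Both vanish for $\ell\le L/2$. Since $v_r-a_r=r^{1/4}(a_{r+1}-a_r)$, summation by parts gives
\begin{equation}\label{eq:abar}
\ell\,\bar a_\ell=\sum_{r\le\ell}v_r+O(N)=Z(\ell)+O(N).
\end{equation}
At any convex combination $\sum_j\pi_j\bw_j$, with $a=\sum_j\pi_jv_j$, we have
\begin{equation}\label{eq:grad}
\nabla_{\beps} F(s)=\Bigl(-\tfrac54+\tfrac43a,\ \ -\tfrac54-\tfrac23a-2\beta(2s-1),\ \ 0,\dots,0\Bigr),\qquad s\in[0,1].
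\end{equation}
On $(1,2]$ this gradient does not depend on the controller, and $\beps$ does not affect $\nabla_\bw F$.

\begin{lemma}\label{lem:U}
There is an exact $\U$-oracle under which, for each $\ell\in[L]$, the mean of $\bxi$ over the first $\ell$ iterates is $-\frac{1-\bar y_\ell}2\be_1-\frac{1+\bar y_\ell}2\be_2$, where $\bar y_\ell=Y(\ell)/\ell+O(n^{-32})$.
\end{lemma}

\begin{proof}
The oracle maximizes over the $\ell_1$-ball separately for each $s$. Suppose that $\beps^{(\ell)}(s)=\beps^{(1)}+\frac12y_\ell(s)(\be_1-\be_2)$ on $[0,1]$, as holds for $\ell=1$ with $y_1=0$. By \eqref{eq:grad}, only the first two entries of the query are nonzero, and their sum is negative. So the oracle can return the better of $-\be_1$ and $-\be_2$, or their midpoint in a tie. This preserves the form of $\beps^{(\ell)}$, with
\[
y_{\ell+1}=(1-\gamma_\ell)y_\ell+\gamma_\ell\sgn(\zeta_\ell-y_\ell),\qquad
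\zeta_\ell(s)=\frac{2\bigl(\bar a_\ell+\beta(2s-1)\bigr)}{\sigma_\U^{(\ell)}}.
\]
For $\ell\le L/2$ the function $y_\ell$ is odd about $s=\frac12$, so $\int_0^1y_\ell=0=Y'(\ell)$.

Let $\ell>L/2$, fix $s$, and put $z=\zeta_\ell(s)$. During the preceding $N^2$ iterations the step sizes lie in $[1/N,2/N]$. The value of $\zeta$ changes by $O(N/L)$ per iteration, so it stays within some $\delta=O(1/N)$ of $z$. If $y<z-\delta$, an update multiplies $1-y$ by at most $1-1/N$. Otherwise the update leaves $y\ge z-\delta-4/N$. Therefore
\[
y_\ell(s)\ge\min\{z-\delta-4/N,\ 1-2e^{-N}\},
\]
and a symmetric upper bound holds. Thus $y_\ell(s)$ differs from the truncation of $z$ to $[-1,1]$ by $O(1/N)$, and by at most $2e^{-N}$ if $|z|\ge2$.

The set $\{s:|\zeta_\ell(s)|<2\}$ is an interval of length $O(1/(N\beta))=o(1)$. By \eqref{eq:Z} and \eqref{eq:abar}, its center is $\frac12-\bar a_\ell/(2\beta)=\frac12+o(1)$. By symmetry about this center, the truncation of $\zeta_\ell$ has integral $\bar a_\ell/\beta$ over $[0,1]$. Hence
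\[
\int_0^1y_\ell(s)\,ds=\frac{\bar a_\ell}\beta+O\Bigl(\frac1{N^2\beta}\Bigr)=Y'(\ell)+O(n^{-32}).
\]
Averaging over the iterations and using $Y''=O(n^{-88})$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:W}
For large $n$ and every $\ell\in[L]$, the controller $\bw_\ell$ minimizes $\ip{\bb q_\W^{(\ell)}}{\cdot}$ over $\W$.
\end{lemma}

\begin{proof}
For $\bw\in\W$ and a flow $\mathsf X$, let $\mathsf X^0$ be its integrated effort on $[0,1]$. For $i=1,2$, let $\mathsf X^i$ be its integrated effort on $(1,2]$ when $\bxi=-\be_i$. Write $\sigma=\sigma_\W^{(\ell)}$, $p_1=(1-\bar y_\ell)/2$ and $p_2=1-p_1$. Let $\Delta_j$ be the weight of $\bw_j$ in $\bw^{(\ell)}$ minus its weight in $\bw^{(1)}$. Then $\Delta_\ell=0$, $\Delta_j\ge0$ for $j\le L$, and $\Delta_j\ge-1/L$ for all $j$.

On $(1,2]$, the difference $\bw^{(\ell)}-\bw^{(1)}$ involves only $\fA$, and its inner product with $\bw$ there is $\frac13a_\ell(2\fA^1-\fA^2)$. Consequently,
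\begin{align*}
-\ip{\bb q_\W^{(\ell)}}{\bw}={}&2\fA^0+2\fB^0+\bb r^\top\fO^0-\sigma\sum_j\Delta_j\fP_j^0+\nu_1\fA^1+2p_1(\fB^1+\be^\top\fO^1)\\
&+\nu_2\fA^2+2p_2(\fB^2+\be^\top\fO^2)+(6+12\beta)(\fC^0+p_1\fC^1+p_2\fC^2),
\end{align*}
where
\[
\nu_1=2p_1-\tfrac23\sigma a_\ell,\quad\nu_2=2p_2+\tfrac13\sigma a_\ell,\quad
\bb r=2\phi\be-\sigma\theta\bb m_\ell,\quad\phi=1-\tfrac\sigma{14}\sum_j\Delta_j(R_j-\tfrac34).
\]
Both $\sigma a_\ell$ and $\phi-1$ vanish for $\ell\le L/2$, and are $O(n^{-63/2})$ otherwise by \eqref{eq:v}. Thus $2p_i$, $\nu_i$ and $\phi$ are $1+o(1)$, and $\bb r=2\be+o(1)$.

We show that $\bw_\ell$ maximizes each of the two lines. For the second line, the capacities give $\fA^2\le1$ and $\fB^2+\be^\top\fO^2\le1$. The realization $\beps\equiv-\be_2$ forces $\fC^0=\fC^2=0$. The realization equal to $-\be_1$ on $[0,1]$ and to $-\be_2$ afterwards forces $\fC^1\le\frac12$. The controller $\bw_\ell$ attains all these bounds.

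For the first line, the realization $\beps\equiv-\be_1$ gives
\begin{gather*}
\fA^0+\fA^1+3(\fB^0+\fB^1)+\sum_j(1-v_j)(\fP_j^0+\fP_j^1)\le\tfrac52,\\
\fO^0\le\sum_j\fP_j^0\bb o_j,\qquad\fO^0+\fO^1\le\sum_j(\fP_j^0+\fP_j^1)\bb o_j.
\end{gather*}
These constraints are tight at $\bw_\ell$. Add their slacks to the first line, with the positive multipliers $\nu_1$, $\bb r-2p_1\be$ and $2p_1\be$. This gives the following upper bound, which is exact at $\bw_\ell$:
\[
\tfrac52\nu_1+(2-\nu_1)\fA^0+(2-3\nu_1)\fB^0+(2p_1-3\nu_1)\fB^1+\sum_j\bigl(2p_1R_j-\nu_1(1-v_j)\bigr)\fP_j^1+\sum_j\psi_j\fP_j^0,
\]
where $\psi_j=\bb r^\top\bb o_j-\nu_1(1-v_j)-\sigma\Delta_j$. The coefficient of $\fA^0$ is positive, those of $\fB^0$, $\fB^1$ and $\fP_j^1$ are negative, and $\psi_\ell=\frac12+o(1)$. Since $\fA^0\le1$ and $\sum_j\fP_j^0\le1$, it remains to prove that $\psi_\ell\ge\psi_j$ for all $j$.

Up to a term independent of $j$,
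\[
\psi_j=-\frac{\phi\kappa}2(v_j-v^*)^2-\sigma\theta^2\bb m_\ell^\top\bb u_j-\sigma\Delta_j,\qquad
v^*=\frac{\nu_1-\phi}{\phi\kappa}=-\frac{\bar y_\ell}\kappa+O(n^{-41/2}).
\]
For $\ell=1$ we have $v^*=v_1=0$ and the last two terms of $\psi_j$ vanish, so the claim holds. Let $\ell\ge2$. By \eqref{eq:v} and Lemma~\ref{lem:U}, $|v_\ell-v^*|\le\frac32\rho$. If $j$ is in the first case of \eqref{eq:label}, then $v_j-v_\ell\in3\rho\mathbb Z$, so $v_j$ is no closer to $v^*$ than $v_\ell$ is. The middle terms agree and $\Delta_j\ge0$, so $\psi_\ell\ge\psi_j$. If $j$ is in the second case, then
\[
\psi_\ell-\psi_j\ge\sigma(\theta^2\gamma_\ell-1/L)-2\kappa\rho^2>0,
\]
because the first term is at least of order $n^{-50}/\log^2n$, while $\kappa\rho^2=n^{-51}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
By the two lemmas, all answers in the run are exact. The queries $\bb q_\W^{(\ell)}$ are distinct, since their components $\sigma_\W^{(\ell)}\theta\bb m_\ell$ have distinct norms. So the answers come from one fixed oracle.

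Let $\bw=\sum_j\pi_j\bw_j$ be a convex combination whose value $a=\sum_j\pi_jv_j$ satisfies $|a|\le\beta$. Up to a constant, $F(\bw,\beps^{(1)})=\frac\kappa2\sum_j\pi_jv_j^2$. Maximizing over $\beps$ pointwise, using \eqref{eq:grad}, gives up to a constant
\[
\bar J(\bw)=\frac\kappa2\sum_j\pi_jv_j^2+\int_0^1|a+\beta(2s-1)|\,ds=\frac\kappa2\sum_j\pi_jv_j^2+\frac\beta2+\frac{a^2}{2\beta}.
\]
By \eqref{eq:Z} and \eqref{eq:abar}, $\bar a_L=(1+o(1))n^{-21}$. Therefore
\[
\bar J(\bar\bw^{(L)})-\bar J^*\ge\bar J(\bar\bw^{(L)})-\bar J(\bw^{(1)})\ge\frac{\bar a_L^2}{2\beta}=\bigl(\tfrac12+o(1)\bigr)n^{-24},
\]
and $n^{-24}=L^{-1/4+1/100}$.
\end{proof}

\section{Conclusion}

Applying the Frank--Wolfe step to the comparator reduces the analysis of SP--FW to identity \eqref{eq:identity} and the induction \eqref{eq:induction}. With step size $\ell^{-1/2}$, this proves the guarantee stated in \cite{BSS} under the same assumptions and with a smaller constant. With the printed step size $\ell^{-1/4}$ that guarantee fails, and the best exponent valid uniformly over networks lies between $1/8$ and $6/25$. We have not determined this exponent. Our networks depend on $L$, so we also leave open whether the printed algorithm achieves the rate $L^{-1/4}$ with a network-dependent constant.

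\end{document}
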